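# Learning by elimination: how much training tasks reveal about a novel task

Claude

*Autonomous unpublished manuscript*

## Abstract

When a meta-learner is tested on a task that it has not trained on, each training task rules out a candidate. Lucas et al. (2020) built their minimax lower bounds on the mutual information $I(\pi_{M+1};W)$ that measures this effect, and bounded it using pairwise KL divergences. We determine this quantity, including its leading constant, for every finite environment in which a single task's data has small leverage. The answer is a trace of the Green function of a random walk on the tasks. When one task is held out, it is $(\bar R-2)/4$, where $\bar R$ is the average effective resistance between tasks. No spectral gap is required, and the data space is arbitrary. For sinusoid regression with $J$ tasks and $d$ free phases, elimination begins to help at $J^{\min(1,2/d)}$ samples per task, up to logarithmic factors.

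## 1 Introduction

Few-shot learning benchmarks keep training and test tasks disjoint. The lower bounds of Lucas et al. (2020) use the same design. A known set of $J$ tasks is put in a random order $\pi$. The learner sees data $W$ from the first $M$ tasks and is tested on the next one. The training data enter the resulting bound only through $I(\pi_{M+1};W)$, for which that paper gives

$$I(\pi_{M+1};W)\le\min\Big\{\frac{Mn}{J-1}\,\alpha,\ \log\frac J{J-M}\Big\}.\tag{1}$$

Here $n$ is the number of samples per task and $\alpha$ bounds the pairwise KL divergences.

We ask for the actual value of this information, and for the feature of the environment that determines it. The difficulty is that the learner does not know which tasks it has seen. Its posterior on the novel task is a ratio of permanents. Uncertainty also propagates: the data from one task may be credited to a second, the data from the second to a third, and so on. Pairwise divergences do not capture these chains.

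Our contributions are as follows.

- We give a spectral formula for $I(\pi_{M+1};W)$, valid for every $M\le J-1$ under a leverage condition. We also show that an explicit linear statistic recovers the posterior to leading order (Theorem 1).
- Under the same condition, we show that the training tasks reduce the minimax risk by only a vanishing fraction, for every loss and every number of shots (Corollary 3).
- We evaluate the formula for sinusoid regression and find different behavior for $d=1$, $d=2$ and $d\ge3$. The example also separates two sampling schemes for which Lucas et al. obtained matching bounds (Section 5).

## 2 Related work

Lower bounds for meta-learning have also been proved under task priors (Konobeev et al., 2021), under shared representations (Tripuraneni et al., 2021), and for adaptation across sources (Hanneke and Xue, 2026). These results concern structure that the tasks share. They do not address information gained by exclusion.

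The law of $W$ is a permutation mixture. Han and Niles-Weed (2024) analyzed such mixtures through the overlap matrix that we use below. For two mixtures that differ in one component, their Theorem 1.6 bounds the squared total variation distance by $1/J$ times a factor exponential in the $\chi^2$-capacity of the family. That bound is informative only when the capacity is $O(\log J)$. Liang and Han (2025) and Han and Niles-Weed (2026) sharpen the related comparison between a permutation mixture and its i.i.d. counterpart. Our result identifies the leading constant and allows capacity as large as $J/\mathrm{polylog}\,J$. It uses a tail condition that their theorem does not need.

The same distributions arise in privacy amplification by shuffling (Feldman et al., 2021). The closest exact result is due to Shvets (2026), who finds the leading information constant and a linear approximation to the likelihood ratio for two fixed distributions on a fixed finite alphabet. We treat $J$ different distributions, all of which may vary with $J$.

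Dimension plays a related role in deciding whether a point was deleted from a randomly perturbed lattice (Holroyd and Soo, 2013; Peres and Sly, 2014). Those results are qualitative and concern infinite lattices, but they cover constant noise levels that our hypothesis excludes.

Our proof uses stable polynomials (Borcea et al., 2009). Lemma 6 collects known facts about them: self-concordance (Güler, 1997), concavity of a polynomial divided by its derivative (Bauschke et al., 2001), and a reciprocal bound familiar from composite media (Golden and Papanicolaou, 1983). Following a potential through successive derivatives is an idea from Marcus et al. (2015), and treating elimination as a martingale is an idea from Kyng and Sachdeva (2016). The potential used here and its estimates are new, to our knowledge.

## 3 Elimination in a finite environment

Logarithms are natural, and Appendix A summarizes the notation. Let $\mathcal J=\{P_1,\dots,P_J\}$ be known, let $1\le M\le J-1$, and write $Q_i=P_i^n$ for the law of one task's data set. Draw a uniform permutation $\pi$. Given $\pi$, draw independent $W_s\sim Q_{\pi_s}$, and put $W=(W_1,\dots,W_M)$. The posterior on the novel task is

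$$w_i=\mathbb P(\pi_{M+1}=i\mid W).$$

The results of Section 4 hold for arbitrary laws $Q_i$.

**The overlap walk.** Let $\bar Q=\frac1J\sum_iQ_i$. The posterior probability that a single data set $x$ came from task $i$ is $a_i(x)=\frac1J\frac{dQ_i}{d\bar Q}(x)$. Define

$$A_{ij}=\int a_j\,dQ_i=J\,\mathbb E_{\bar Q}[a_ia_j].$$

This is the transition matrix of the walk that draws data from the current task and then draws a task from the posterior. It is symmetric and stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_J\ge0$. Put

$$\rho=\frac{M-1}{J-1},\qquad G=(\mathrm{Id}-\rho A)^{-1},\qquad \Lambda=\frac M{(J-1)^2}\sum_{l=2}^J\frac{\lambda_l}{1-\rho\lambda_l}.$$

**Leverage.** With $\bar a=a-\mathbf 1/J$, the leverage of a data set is

$$\mathrm{lev}(x)=\bar a(x)^\top G\,\bar a(x).$$

Its mean satisfies $\Lambda=\frac{MJ}{(J-1)^2}\mathbb E_{\bar Q}\,\mathrm{lev}$. Leverage is at most $\max_ia_i(x)/(1-\rho\lambda_2)$, but it can be far smaller when the walk mixes slowly.

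**Minimax risks.** Fix a nonnegative loss and allow randomized estimators. Let $R^*$ be the minimax risk over $\mathcal J$ given only $k$ samples from the novel task. Let $R^{\ne}$ be the minimax risk when $W$ is also available, with the worst case taken over $M+1$ distinct tasks. Distinctness matters here. If repeats were allowed, an adversary could fix all training tasks to be $P_1$, and the risk would equal $R^*$.

## 4 Information carried by the training tasks

We state the general result first and then draw its consequences. The proofs are in Appendix B.

**Theorem 1 (Information from elimination).** There are absolute constants $c,C>0$ with the following property. Suppose that $\varepsilon\ge1/J$ satisfies

$$\bar Q(\mathrm{lev}>\varepsilon)\le J^{-10},\qquad \eta:=\varepsilon^{1/4}\log J\le c.$$

(a) The mutual information satisfies

$$\Big|I(\pi_{M+1};W)-\frac\Lambda2\Big|\le C\eta\Lambda+CJ^{-5}.$$

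(b) The linear statistic $\hat w=\frac{\mathbf 1}J-\frac1{J-1}G\sum_{s\le M}\bar a(W_s)$ satisfies

$$J\,\mathbb E\|\hat w-\mathbf 1/J\|_2^2=\Lambda,\qquad J\,\mathbb E\|w-\hat w\|_2^2\le C\varepsilon^{1/4}\Lambda+CJ^{-5}.$$

(c) With probability at least $1-CJ^{-6}$, we have $\max_i|Jw_i-1|\le C\eta$.

Part (b) describes how elimination works. Each data set counts as evidence against the tasks that could have produced it. The matrix $G=\sum_{j\ge0}\rho^jA^j$ then carries this evidence along chains of confusable tasks.

To prove the theorem, we reveal the data sets one at a time. At each stage we compute how much a linear predictor could still learn from the unrevealed data. Stability of the posterior's generating polynomial shows that the resulting potential is close to a martingale.

### 4.1 Task-relatedness as electrical resistance

View the tasks as a network with conductances $A_{ij}$. Let $\bar R$ be the effective resistance averaged over pairs of distinct tasks. Identical tasks give $\bar R=2$.

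**Corollary 2.** Under the hypotheses of Theorem 1 with $M=J-1$,

$$I(\pi_J;W)=(1+O(\eta))\,\frac{\bar R-2}4+O(J^{-5}).$$

The relevant notion of relatedness therefore depends on the whole environment. Tasks with very large KL divergence can have small resistance if many chains of similar tasks join them.

### 4.2 Consequences for minimax risk

Part (c) allows a direct comparison with the i.i.d. learner, without the losses of Fano's inequality.

**Corollary 3.** Under the hypotheses of Theorem 1, for every nonnegative loss and every $k\ge0$,

$$(1-C\eta)R^*\le R^{\ne}\le R^*.$$

### 4.3 The role of the leverage condition

A small constant $\varepsilon$ would not suffice. Take a simple $b$-regular graph with $J$ edges and second adjacency eigenvalue at most $b/2$. Let the tasks be the edges, let each task emit one uniformly random endpoint, and set $M=J-1$. Then $\lambda_2\le3/4$ and $\mathrm{lev}\le4/b$.

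With probability $4^{1-b}$, neither endpoint of the held-out edge appears in $W$. No other edge can have this property, so the held-out edge is then identified. Hence

$$I(\pi_J;W)\ge4^{1-b}\log J,\qquad J\,\mathbb E\|w-\mathbf 1/J\|_2^2\ge4^{1-b}(J-1).$$

For fixed $b$, the information is unbounded although $\Lambda=O(1/b)$. For $b\approx\frac14\log_2J$, part (b) fails although $\varepsilon=O(1/\log J)$. A logarithmic condition is therefore necessary for the theorem as stated, though we do not claim that the fourth power is optimal.

## 5 Analysis of a sinusoid regression environment

Fix $d\ge1$. A task is a sum of $d$ sinusoids with known frequencies and with phases $\varphi\in(\frac{2\pi}L\mathbb Z_L)^d$, so that $J=L^d$. This is a linear regression model:

$$P_\varphi=\mathcal N(X\theta_\varphi,\sigma^2\mathrm{Id}),\qquad\theta_\varphi=(\cos\varphi_1,\sin\varphi_1,\dots,\cos\varphi_d,\sin\varphi_d).$$

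We take $X$ to have orthonormal columns, as for a normalized equispaced design. Write $u=n/\sigma^2$, and set $\Phi_1(u)=u$, $\Phi_2(u)=u\log u$, and $\Phi_d(u)=u^{d/2}$ for $d\ge3$. The proofs for this section are in Appendix C.

### 5.1 Asymptotics of the information

**Theorem 4 (Sinusoid regression).** Suppose that $J,u\to\infty$ with $\Phi_d(u)=o(J/\log^4J)$. If $M=J-1$, then

$$I(\pi_J;W)\sim\frac1{2J}\times\begin{cases}\pi^2u/3,&d=1,\\ \pi u\log u,&d=2,\\ \zeta(d/2)\,(\pi u)^{d/2},&d\ge3.\end{cases}$$

If instead $M/J\to\rho_0\in(0,1)$, then for every $d$,

$$I(\pi_{M+1};W)\sim\frac{(\pi u)^{d/2}}{2J}\sum_{j\ge1}\frac{\rho_0^j}{j^{d/2}}.$$

For $M=J-1$, the bound (1) has order $\min(u,\log J)$ and tends to infinity. The true information tends to zero throughout this range.

### 5.2 When elimination begins to help

**Corollary 5.** Let $M=J-1$ and $u_*=J^{\min(1,2/d)}$, and let $J\to\infty$.

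(i) If $u\le u_*/\log^6J$, then $R^{\ne}\ge(1-o(1))R^*$, uniformly over losses and over $k$.

(ii) If $u\ge u_*\log^2J$, then for squared error in $\theta$ and $k=0$ we have $R^{\ne}\to0$, whereas $R^*=d$. For $d\ge2$, the training data identify the novel task with probability tending to one.

### 5.3 Hiding task identities

Lucas et al. also consider drawing all $Mn$ samples independently from the mixture of the training tasks, and obtain the same rate in their bound. The true information in the two schemes can be very different.

Take $M=J-1$. Let $\bar P$ be the mixture of all tasks and $\bar P_{-i}$ the mixture that omits task $i$. Since $\bar P_{-i}-\bar P=(\bar P-P_i)/(J-1)$, the information in the mixture scheme is at most

$$\frac{Mn}J\sum_i\chi^2(\bar P_{-i}\|\bar P)\le\frac n{J-1}\max_{i,j}\chi^2(P_i\|P_j)\le\frac{n\,e^{4d/\sigma^2}}{J-1}.$$

For $d\ge3$, fixed $\sigma$ and $u=J^{2/d}\log^2J$, this tends to zero. By Corollary 5, the same number of samples grouped by task reveals the novel task exactly.

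## 6 Conclusion

When single data sets have small leverage, the information gained by eliminating tasks is given by the Green function of the overlap walk, and a linear statistic captures it. In sinusoid regression, this locates the onset of useful elimination up to logarithmic factors. Our formula does not cover the regime where the information is of constant order or larger. That regime remains open, as does the best power of $\log J$ in the leverage condition.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $a(x)$, $w$ | Posterior on the source of one data set; posterior on the novel task |
| $A$, $G$ | Overlap matrix; its Green function |
| $m$, $r=J-m$ | Numbers of revealed and unrevealed tasks |
| $q=M-1-m$, $t=J-M$ | Counters satisfying $r=q+t+1$ |
| $\Omega[f]=\Omega(f,f)$ | Quadratic form of a symmetric bilinear form $\Omega$ |
| $\preceq$ | Order on quadratic forms |
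| $e_i$, $1_x$ | Indicators of task $i$ and of data set $x$ |

Constants $C$ may change from line to line. They are absolute in Appendix B and may depend on $d$ in Appendix C.

## Appendix B. Proofs of the general results

We may assume that data sets take values in a finite set $\mathcal X$ on which $\bar Q>0$. To see this, quantize the sufficient statistic $a(x)$ along refining finite partitions of the simplex with mesh tending to zero. The quantized $a$ converges uniformly. Since $\rho<1$, so do $A$, $G$, $\Lambda$, $\hat w$ and $\mathrm{lev}$, and the hypothesis eventually holds with $2\varepsilon$. The posterior $w$ converges almost surely by martingale convergence, so all conclusions pass to the limit.

### B.1 Stability of the posterior

Draw data for all $J$ tasks, and condition on $W_1,\dots,W_m$. The remaining $r$ pairs $(\pi_s,W_s)$ are exchangeable. Call them $Y_1,\dots,Y_r\in\mathcal Y=[J]\times\mathcal X$. Let $\mu$ be their common law, with marginals $\mu(i)$ and $\mu(x)$. For real functions on $\mathcal Y$, define

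$$V(f_1,f_2)=\operatorname{Cov}(f_1(Y_1),f_2(Y_1)),\qquad S(f_1,f_2)=-\operatorname{Cov}(f_1(Y_1),f_2(Y_2)).$$

A prime denotes the same object after also observing $W_{m+1}=x$, and $\mathbb E_x$ averages over $x\sim\mu$. Put $h_x=1_x/\mu(x)$ and

$$\beta(f)=\mu f-\mu'f=S(f,h_x).$$

Write $\beta^2$ for the form $\beta(f_1)\beta(f_2)$, and let $N=\mathbb E_x\beta^2$. We will use

$$\mathbb E_xS'=S+N,\quad \mathbb E_xV'=V-N,\quad (r-1)S\preceq V,\quad S[e_i]=\mu(i)^2,\quad S[h_x]\le1.\tag{2}$$

The first two relations are the law of total covariance. The third follows from $\operatorname{Var}\sum_sf(Y_s)\ge0$. The fourth holds because tasks are distinct, and the fifth because $h_x\ge0$ has mean one.

**Lemma 6 (Consequences of stability).** If $r\ge2$, then $S\succeq0$. If $r\ge3$, the following also hold.

(i) For every $f$, $|S'[f]-S[f]|\le C\sqrt{S[h_x]}\,S[f]$.

(ii) The measure $\Delta=r\mu-(r-1)\mu'$ is a probability measure. If $U$ is its covariance form, then

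$$0\preceq B:=\tbinom r2(S-\beta^2)-\tbinom{r-1}2S'\preceq U.$$

*Proof.* Let $\mathbb H$ be the open upper half-plane and let $g(z)=\mathbb E\prod_{s\le r}z_{Y_s}$. We show by induction that $g$ has no zeros in $\mathbb H^{\mathcal Y}$. At $m=0$ this is clear, because $g=\prod_i\sum_xQ_i(x)z_{i,x}$.

If $g$ has this property, factoring it in the variable $z_y$ gives $\operatorname{Im}(\partial_yg/g)\le0$ on $\mathbb H^{\mathcal Y}$. The next polynomial is $g'=r^{-1}\sum_yh_x(y)\partial_yg$, so $\operatorname{Im}(g'/g)\le0$. This ratio is nonzero and homogeneous of degree $-1$, hence nonconstant. The open mapping theorem makes the inequality strict. Thus $g'$ has no zeros in $\mathbb H^{\mathcal Y}$, and $F=g/g'$ maps $\mathbb H^{\mathcal Y}$ into $\mathbb H$.

All the forms vanish on constants, so assume $\mu f=0$. The polynomial $z\mapsto g(z\mathbf 1+f)$ is monic and real-rooted. Hence $g(\mathbf 1+zf)=\prod_j(1+z\nu_j)$ with real $\nu_j$ that sum to zero. Let $\tau(f_1,f_2,f_3)=\mathbb E[f_1(Y_1)f_2(Y_2)f_3(Y_3)]$. Comparing coefficients gives

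$$\tbinom r2S[f]=\tfrac12\sum_j\nu_j^2,\qquad\tbinom r3\tau(f,f,f)=\tfrac13\sum_j\nu_j^3.$$

So $S\succeq0$, and $|\tau(f,f,f)|\le5S[f]^{3/2}$ when $r\ge3$. Polarization gives $|\tau(f,f,h_x-1)|\le CS[f]\sqrt{S[h_x]}$. Part (i) follows from

$$S'[f]=S[f]+\beta(f)^2-\tau(f,f,h_x-1)$$

and $\beta(f)^2\le S[f]S[h_x]$.

For (ii), note that $F(\mathbf 1)=1$ and $\nabla F(\mathbf 1)=\Delta$. Moving from $\mathbf 1$ in positive imaginary directions shows that $\Delta\ge0$. Expanding $g=Fg'$ to second order, with $\Delta f=(r-1)\beta(f)$, gives

$$F(\mathbf 1+zf)=1+z\Delta f-z^2B[f]+O(z^3).$$

By homogeneity, $F(z\mathbf 1+f)=z+\Delta f-B[f]/z+O(z^{-2})$ at infinity. A real rational map of $\mathbb H$ into $\mathbb H$ has only simple real finite poles, with negative residues. Its coefficient of $1/z$ is therefore nonpositive, and $B[f]\ge0$.

The function $\tilde F(z)=1/F\big((1/z_y)_y\big)$ is also homogeneous of degree one and maps $\mathbb H^{\mathcal Y}$ into $\mathbb H$. Its expansion is

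$$\tilde F(\mathbf 1+zf)=1+z\Delta f-z^2(U[f]-B[f])+O(z^3).$$

The same argument gives $B[f]\le U[f]$. ∎

### B.2 The potential

For $m\le M-1$, define

$$K=V-qS=K^*+tS,\qquad K^*=V-(r-1)S\succeq0.$$

Since $t\ge1$, we have $S\preceq K$ and $V\preceq(q+1)K$.

Let $\mathcal H$ be the space of functions of the data set alone, modulo constants. We only use states in which every $\mu(x)$ is positive, so $V$ and $K$ are inner products on $\mathcal H$. Let $\|\cdot\|_*$ be the norm dual to $K$ on $\mathcal H$. Our potential is

$$\Sigma(f)=S[f]+(q+1)\Theta(f),\qquad\Theta(f)=\|S(f,\cdot)\|_*^2=\max_{\psi\in\mathcal H}\{2S(f,\psi)-K[\psi]\}.$$

The term $(q+1)\Theta(f)$ is the variance of the best additive predictor of $f$ on the novel task from the $q+1$ training sets still to be revealed.

The function $s_f(x)=S(f,h_x)$ represents $S(f,\cdot)$ in $(\mathcal H,V)$, and $N[f]=V[s_f]$. Let $T\psi=s_\psi$ on $\mathcal H$. Then $0\preceq T\preceq1/(r-1)$ and $\operatorname{Tr}T=\sum_x\mu(x)S[h_x]$. The maximizer defining $\Theta(f)$ is $\phi_f=(\mathrm{Id}-qT)^{-1}s_f$, and $\Theta(f)=K[\phi_f]$. We have

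$$N[f]\le\|T\|S[f],\qquad N[f]\le\Theta(f)\le\|T\|\Sigma(f),\qquad\Sigma(f)\le JS[f].\tag{3}$$

The first bound is Cauchy–Schwarz applied to $N[f]=S(f,s_f)$. The second follows from $\Theta(f)=N[f]+qV(s_f,T(\mathrm{Id}-qT)^{-1}s_f)$. The third holds because $S\preceq K$ gives $\Theta(f)\le S[f]$.

Set $\delta=\sqrt{32\varepsilon}$, which is as small as we need once $c$ is small. Call $x$ **good** if $\Sigma(h_x)\le\delta^2$, and let $\omega$ be the $\mu$-probability that $x$ is not good. Call the state **regular** if

$$\max_i|J\mu(i)-1|\le\tfrac12,\qquad\omega\le J^{-3}.$$

In a regular state, $\|T\|\le\operatorname{Tr}T\le2\delta^2$. Write $\mathbb E^\circ[\,\cdot\,]=\mathbb E_x[\,\cdot\,;x\text{ good}]$, and put

$$\dot S=S'-S,\quad\dot K=K'-K,\quad\Psi=(q+1)\sum_i\Theta(e_i),\quad\gamma=\frac\delta{q+1}+\min(\delta,r^{-2}).$$

**Lemma 7 (Effect of one data set).** Suppose that the state is regular and $q\ge1$. For every good $x$, every $f$ and every $\psi\in\mathcal H$:

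(a) $|\dot S[f]|\le C\delta S[f]$ and $\mathbb E_x|\dot S[f]|\le CS[f]/r$.

(b) $|\dot K[\psi]|\le C\delta K[\psi]$ and $\mathbb E^\circ\|\dot K(\psi,\cdot)\|_*^2\le C\delta K[\psi]/r$.

(c) $q\|\dot S(f,\cdot)\|_*^2\le C\delta^2\Sigma(f)$ and $\mathbb E^\circ q\|\dot S(f,\cdot)\|_*^2\le C\delta\Sigma(f)/r$.

(d) $\mathbb E^\circ q\sum_i\|\dot S(e_i,\cdot)\|_*^2\le C\gamma\big(\Psi+\frac q{rJ}\operatorname{Tr}T\big)$.

*Proof.* Here $r\ge3$. The definition of $B$, and the variance decomposition of the mixture $\mu=\frac{r-1}r\mu'+\frac1r\Delta$, give

$$\dot S=\frac{2S}{r-2}-\frac{r\beta^2}{r-2}-\frac{2B}{(r-1)(r-2)},\qquad V'-V=\frac{V-U}{r-1}-r\beta^2.\tag{4}$$

Averaging and using (2), we get

$$\mathbb E_xB=(r-1)S-(r-1)^2N,\qquad\mathbb E_xU=V-(r-1)^2N.\tag{5}$$

*Part (a).* The first claim is Lemma 6(i). The second follows because $\dot S[f]$ has nonnegative mean and is at most $2S[f]/(r-2)$ for every $x$.

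*A bound on $U$.* For good $x$, Cauchy–Schwarz gives $|\beta(e_i)|\le\delta\mu(i)$. Both $\mu$ and $\mu'$ have conditional law $Q_i$ given task $i$. Therefore

$$|\mu'-\mu|\le\delta\mu,\qquad\Delta\le(1+r\delta)\mu.\tag{6}$$

Split $\psi=(\mathrm{Id}-qT)\psi+qT\psi$. By (6),

$$U[(\mathrm{Id}-qT)\psi]\le(1+r\delta)V[(\mathrm{Id}-qT)\psi]\le(1+r\delta)K[\psi].$$

For the second piece, $q^2S(\psi,h_y)^2\le q\Sigma(h_y)K[\psi]$ for each $y\in\mathcal X$. Using $\Delta\le r\mu$ and $\Sigma(h_y)\le J$,

$$U[qT\psi]\le qK[\psi]\sum_y\Delta(y)\Sigma(h_y)\le q(\delta^2+rJ\omega)K[\psi]\le2r\delta^2K[\psi].$$

Together these give

$$B\preceq U\preceq C(1+r\delta)K\quad\text{on }\mathcal H.\tag{7}$$

*Parts (b) and (c) for $r\le1/\delta$.* On $\mathcal H$ we have $S\preceq2\delta^2V$, so $V/2\preceq K\preceq V$. In the identity $\dot K=(V'-V)+S-(q-1)\dot S$, each term lies between $-C\delta K$ and $C\delta K$, by (6) and (a). Part (a) also gives

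$$\dot S(f,\psi)^2\le C\delta^2S[f]S[\psi]\le C\delta^4S[f]K[\psi].$$

This proves the pointwise claims. The averaged claims follow from them, because $\delta^2\le\delta/r$.

*Part (b) for $r>1/\delta$.* Substituting (4) yields

$$\dot K=\frac{K^*}{r-1}+\frac{2tS}{r-2}-\frac U{r-1}-\frac{rt\beta^2}{r-2}+\frac{2(q-1)B}{(r-1)(r-2)}.$$

Up to sign, each term is a positive semidefinite form $\Omega$. On $\mathcal H$, each satisfies $\Omega\preceq C\delta K$ for good $x$. This follows from (7) and $t\beta^2\preceq\delta^2tS\preceq\delta^2K$.

Each also satisfies $\mathbb E_x\Omega\preceq CK/r$ on $\mathcal H$. Indeed, $tN\preceq K/(r-1)$ by (3). By (5), the form $\mathbb E_xU$ corresponds to the operator $\mathrm{Id}-(r-1)^2T^2$, so it is at most $2K^*$.

Cauchy–Schwarz now gives $\|\Omega(\psi,\cdot)\|_*^2\le C\delta\,\Omega[\psi]$, and (b) follows.

*Part (c) for $r>1/\delta$.* We have $q\|\beta\|_*^2=q\Theta(h_x)\le\delta^2$. So (4) gives, for every $r\ge3$,

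$$q\|\dot S(f,\cdot)\|_*^2\le C\Big(\frac{q\Theta(f)}{r^2}+\delta^2\beta(f)^2+\frac q{r^4}\|B(f,\cdot)\|_*^2\Big).\tag{8}$$

When $r>1/\delta$, (7) and Cauchy–Schwarz bound the last term by $C\delta B[f]/r^2$. By (4) and (a), $B[f]/r^2\le C\delta S[f]$, which proves the pointwise claim. The averaged claim follows from $\mathbb E_xB\preceq rS$ and $N\preceq S/(r-1)$.

*Part (d).* Let $(\psi_l)$ be a $K$-orthonormal basis of $\mathcal H$. For any form $\Omega$ that vanishes on constants,

$$\sum_i\|\Omega(e_i,\cdot)\|_*^2=\sum_l\max_f\Omega(f,\psi_l)^2,$$

where the maximum is over $f=\sum_if_ie_i$ with $\sum_if_i^2=1$. Such $f$ satisfy $S[f]\le\sum_i\mu(i)^2\le C/J$ and $B[f]\le\max_i\Delta(i)\le C(1+r\delta)/J$.

If $r\le\delta^{-1/2}$, then (a) and $K\succeq V/2$ bound the left side of (d) by $Cq\delta^2\operatorname{Tr}T/J$. This suffices, since $r\delta^2\le\delta\le\gamma$.

If $r>\delta^{-1/2}$, sum (8) over $f=e_i$ and average. By $N\le\Theta$, the first two terms contribute at most $C(r^{-2}+\delta^2/(q+1))\Psi\le C\gamma\Psi$. For the third term, (5) gives

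$$\sum_l\mathbb E_xB[\psi_l]=(r-1)\operatorname{Tr}\big[T(\mathrm{Id}-(r-1)T)(\mathrm{Id}-qT)^{-1}\big]\le r\operatorname{Tr}T.$$

That term therefore contributes at most $C\frac{1+r\delta}{r^2}\frac q{rJ}\operatorname{Tr}T$, and $(1+r\delta)/r^2\le\gamma$. ∎

**Lemma 8 (The potential is nearly a martingale).** Suppose that the state is regular.

(i) For good $x$, we can write $\mu'(i)=(1+\Gamma)\mu(i)$, where

$$|\Gamma|\le C\delta,\qquad|\mathbb E^\circ\Gamma|+\mathbb E^\circ\Gamma^2\le C\delta/r.$$

If $q\ge1$, the same holds for $\Sigma'(f)=(1+\Gamma)\Sigma(f)$, for each $f$.

(ii) Let $D=J\sum_i\Sigma(e_i)-1$. Then $D\ge J\Psi\ge0$, and for $q\ge1$,

$$\mathbb E^\circ D'\le(1+C\gamma)D+C\gamma\frac MJ\operatorname{Tr}T+CJ^2\omega.$$

*Proof.* For $\mu(i)$, the variable $\Gamma=-\beta(e_i)/\mu(i)$ has mean zero. It satisfies $|\Gamma|\le1$ for every $x$ and $|\Gamma|\le\delta$ for good $x$. For $r\ge3$, the inequality $\Delta\ge0$ gives $\Gamma\le1/(r-1)$. Hence $\mathbb E_x|\Gamma|\le2/(r-1)$ for every $r\ge2$. Together with $|\mathbb E^\circ\Gamma|\le\omega$, this proves the claim.

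For $\Sigma(f)$, put $\phi=\phi_f$ and complete the square around $\phi$ in the definition of $\Theta'(f)$. For good $x$ we obtain

$$\Sigma'(f)-\Sigma(f)=\xi+q\,\mathrm{Res},\qquad\xi=\dot S[f]+2q\dot S(f,\phi)-q\dot K[\phi]-\Theta(f).$$

Here $\mathrm{Res}$ is the squared norm, dual to $K'$, of $\dot S(f,\cdot)-\dot K(\phi,\cdot)$. Lemma 7(b) gives $K'\succeq K/2$ on $\mathcal H$, so

$$0\le\mathrm{Res}\le4\|\dot S(f,\cdot)\|_*^2+4\|\dot K(\phi,\cdot)\|_*^2.\tag{9}$$

The term $\xi$ is defined for every $x$, and its mean is exactly zero. Indeed, $\mathbb E_x\dot S=N$ and $\mathbb E_x\dot K=S-qN$. Since $s_{f+q\phi}=s_f+qT\phi=\phi$,

$$\mathbb E_x\xi=N[f+q\phi]-qS[\phi]-K[\phi]=V[\phi]-V[\phi]=0.$$

We have $qK[\phi]\le\Sigma(f)$, and (3) gives $\Theta(f)\le\min(2\delta^2,\frac1{r-1})\Sigma(f)$. Lemma 7(a)–(c) and Cauchy–Schwarz then give

$$|\xi|+q\,\mathrm{Res}\le C\delta\Sigma(f)\ \ (x\text{ good}),\qquad\mathbb E^\circ\xi^2\le\frac{C\delta}r\Sigma(f)^2,\qquad\mathbb E^\circ q\,\mathrm{Res}\le\frac{C\delta}r\Sigma(f).$$

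For arbitrary $x$, (4) gives $0\preceq S'\preceq3S$ and $0\preceq K'\preceq V'\preceq2JK$. Thus $|\xi|\le CJ\Sigma(f)$ for every $x$, and

$$|\mathbb E^\circ\xi|\le CJ\omega\,\Sigma(f).\tag{10}$$

Since $J\omega\le J^{-2}\le\delta/r$, part (i) follows.

For (ii), note that $D=J\sum_i\mu(i)^2-1+J\Psi\ge J\Psi$. Also $\sum_i\Sigma(e_i)\le C$, by (2) and (3). Sum (9) and (10) over $f=e_i$, apply Lemma 7(b) and (d), and use $\delta/r\le\gamma$ and $q/r\le M/J$. ∎

### B.3 Proof of Theorem 1

We now use a subscript for the time $m$.

**Initial values.** Let $\bar f\in\mathbf 1^\perp$ be the centered vector of conditional means of $f$ given the task. Then $S_0[f]=\|\bar f\|_2^2/(J(J-1))$. The map $\mathcal L:\psi\mapsto\bar\psi$ on $(\mathcal H,V_0)$ satisfies $\mathcal L\mathcal L^*=JA$ on $\mathbf 1^\perp$. Moreover, $T_0=\mathcal L^*\mathcal L/(J(J-1))$ and $s_f=\mathcal L^*\bar f/(J(J-1))$. It follows that

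$$\Theta_0(f)=\frac{\bar f^\top AG\bar f}{J(J-1)^2},\qquad\Sigma_0(f)=\frac{\bar f^\top\big(\mathrm{Id}+\frac A{J-1}\big)G\bar f}{J(J-1)}.$$

The function $f_x=1_x/\bar Q(x)$ has $\bar f_x=J\bar a(x)$. Hence

$$\Sigma_0(f_x)\le4\,\mathrm{lev}(x),\qquad D_0=\Lambda.\tag{11}$$

**The states stay regular.** Let $E_m$ be the event that, for every $s<m$, state $s$ is regular and $W_{s+1}$ is good for it. On $E_m$, (6) and Lemma 8(i) keep every $\mu_m(i)$ positive.

Let $\Upsilon_m$ be either $J\mu_m(i)$, with $m\le M$, or $\Sigma_m(f)/\Sigma_0(f)$, with $m\le M-1$ and $f$ fixed. If $\Sigma_0(f)=0$, then $\Sigma_m(f)$ stays zero on $E_m$, and we set $\Upsilon_m=1$. For $1\le|p|\le\delta^{-1/2}$, Lemma 8(i) and Taylor's theorem give $\mathbb E^\circ(1+\Gamma)^p\le1+Cp^2\delta/r$. Iterating,

$$\mathbb E[\Upsilon_m^p;E_m]\le\exp(Cp^2\delta\log J).$$

Take $p=1$, and then apply Markov's inequality with $p=\pm\delta^{-1/2}$. For an absolute constant $C_1$ we obtain

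$$\mathbb E[\Upsilon_m;E_m]\le2,\qquad\mathbb P(E_m,\ |\log\Upsilon_m|>C_1\eta)\le J^{-11}.\tag{12}$$

Choose $c$ small enough that $e^{C_1c}\le3/2$. Let $E_m^+$ be the part of $E_m$ on which $\max_i|J\mu_m(i)-1|\le1/2$. Then $\mathbb P(E_m\setminus E_m^+)\le J^{-10}$.

On $E_m^+$ we have $\mu_m(x)/\bar Q(x)\in[\frac12,\frac32]$, so $\Sigma_m(h_x)\le4\Sigma_m(f_x)$. By (11), $x$ is good whenever $\mathrm{lev}(x)\le\varepsilon$ and $\Sigma_m(f_x)\le2\Sigma_0(f_x)$. Integrating (12) against $\bar Q$ gives

$$\mathbb E[\omega_m;E_m^+]\le3J^{-10},\qquad\mathbb E[\operatorname{Tr}T_m;E_m^+]\le16\,\mathbb E_{\bar Q}\,\mathrm{lev}\le\frac{16J}M\Lambda.\tag{13}$$

By Markov's inequality, $\mathbb P(E_m\setminus E_{m+1})\le J^{-10}+3J^{-7}+3J^{-10}$. Thus $\mathbb P(E_M^c)\le7J^{-6}$. Since $w_i=\mu_M(i)$, (12) proves part (c).

**An upper bound on the posterior variance.** Let $d_m=\mathbb E[D_m;E_m]$. Lemma 8(ii) and (13) give, for $m\le M-2$,

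$$d_{m+1}\le(1+C\gamma_m)d_m+C\gamma_m\Lambda+CJ^{-8}.$$

We have $d_0=\Lambda$ and $\sum_m\gamma_m\le C(\delta\log J+\sqrt\delta)\le C\varepsilon^{1/4}$. Therefore $d_{M-1}\le(1+C\varepsilon^{1/4})\Lambda+CJ^{-7}$.

When $q=0$, we have $\Sigma(e_i)=\mu(i)^2+N[e_i]=\mathbb E_x\mu'(i)^2$. So $D_{M-1}$ is the conditional expectation of $J\|w-\mathbf 1/J\|_2^2$. This random variable never exceeds $J$, and hence

$$J\,\mathbb E\|w-\mathbf 1/J\|_2^2\le(1+C\varepsilon^{1/4})\Lambda+CJ^{-5}.\tag{14}$$

**A matching lower bound.** Let $\Xi=\sum_{s\le M}\bar a(W_s)$ and $A_0=A-\mathbf 1\mathbf 1^\top/J$. Let $e\in\mathbb R^J$ be the indicator vector of $\pi_{M+1}$. Sampling without replacement gives

$$\operatorname{Cov}(\Xi)=\frac MJA_0(\mathrm{Id}-\rho A),\qquad\operatorname{Cov}(e,\Xi)=-\frac M{J(J-1)}A_0.$$

So $e-\hat w$ is centered and uncorrelated with $\Xi$. Since $w=\mathbb E[e\mid W]$, the same is true of $w-\hat w$. The first identity also gives $J\,\mathbb E\|\hat w-\mathbf 1/J\|_2^2=\Lambda$. By orthogonality,

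$$J\,\mathbb E\|w-\mathbf 1/J\|_2^2=\Lambda+J\,\mathbb E\|w-\hat w\|_2^2.\tag{15}$$

Together with (14), this proves part (b).

**The mutual information.** We have $I(\pi_{M+1};W)=\mathbb E\sum_iw_i\log(Jw_i)$. On the event in (c), Taylor's theorem gives

$$\sum_iw_i\log(Jw_i)=(1+O(\eta))\,\frac J2\|w-\mathbf 1/J\|_2^2.$$

Off that event, both $\sum_iw_i\log(Jw_i)$ and $J\|w-\mathbf 1/J\|_2^2$ lie in $[0,J]$. Part (a) follows from (14) and (15). ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 2.* Since $\mathrm{lev}\le J$, the hypothesis gives $\Lambda\le C\varepsilon$. For $M=J-1$, write $\Lambda=\sum_{l\ge2}y_l$, where $y_l=\lambda_l/((J-1)(1-\lambda_l)+\lambda_l)$. Each $y_l$ is at most $C\varepsilon$, so $\lambda_2<1$. The network has Laplacian $\mathrm{Id}-A$, and the spectral formula for resistance gives $\bar R=\frac2{J-1}\sum_{l\ge2}(1-\lambda_l)^{-1}$. Hence

$$\frac{\bar R-2}2=\sum_{l\ge2}\frac{y_l}{1-y_l}=(1+O(\varepsilon))\Lambda.$$

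Now apply Theorem 1(a). ∎

*Proof of Corollary 3.* Ignoring $W$ gives the upper bound. For the lower bound, let $\nu$ be the law of $W$ conditioned on the event in Theorem 1(c). Given $\pi_{M+1}=i$, the law of $W$ has density $Jw_i$ with respect to its marginal. It therefore dominates $(1-C\eta)\nu$ for every $i$.

The support set is independent of $W$ given $\pi_{M+1}$. So the conditional risk of any estimator is at least $1-C\eta$ times its risk when $W$ is replaced by an independent draw from $\nu$. The latter is a randomized estimator that uses only the support set, and its worst-case risk is at least $R^*$. ∎

## Appendix C. Proofs for sinusoid regression

### C.1 The spectrum for one phase

First take $d=1$. A sufficient statistic is $x=e^{i\varphi}+u^{-1/2}Z$, where $Z$ is a standard Gaussian vector in $\mathbb C\cong\mathbb R^2$. With $\kappa=u|x|$, the posterior is $a_j\propto\exp(\kappa\cos(\varphi_j-\arg x))$. Put $\hat a_l=\sum_ja_je^{il\varphi_j}$ for $-L/2<l\le L/2$. The matrix $A$ is circulant. Indexing its eigenvalues by frequency, we have $\lambda(l)=\mathbb E|\hat a_l|^2$.

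**Lemma 9.** For $l\ne0$, we have $|\hat a_l|^2\le C(1+\kappa)/l^2$. If $u\to\infty$ and $u=o(L^2)$, then

$$\lambda(l)=\exp\big(-(1+o(1))\,l^2/u\big)$$

uniformly for bounded $l^2/u$. In that limit we eventually have $\lambda(l)\le(1+l^2/(Cu))^{-1}$ for all $l$.

*Proof.* Grid points within $(1+\kappa)^{-1/2}$ of $\arg x$ have weights within a constant factor of the largest weight. Hence $\max_ja_j\le C\sqrt{1+\kappa}/L$, and this bound is trivial when there are no such points. The weights are unimodal on the circle, so summation by parts gives

$$\frac{4|l|}L|\hat a_l|\le\sum_j|a_{j+1}-a_j|\le2\max_ja_j.$$

This proves the first claim. For $u\ge1$ it also gives $\lambda(l)\le Cu/l^2$.

Let $\vartheta,\vartheta'\in(-\pi,\pi]$ be the offsets from $\arg x$ of two conditionally independent posterior draws. Then $\lambda(l)=\mathbb E\cos(l(\vartheta-\vartheta'))$. The posterior weights are proportional to $e^{-\kappa(1-\cos\vartheta)}\le e^{-2\kappa\vartheta^2/\pi^2}$. Also, $\kappa/u\to1$ in probability, and the grid for $\sqrt u\,\vartheta$ has mesh tending to zero. Riemann summation therefore shows that $\sqrt u(\vartheta-\vartheta')$ converges in law to $\mathcal N(0,2)$.

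A posterior draw has the same joint law with $x$ as the true phase. So $|\vartheta|$ is distributed as $|\arg(1+u^{-1/2}Z)|\le\pi u^{-1/2}|Z|$, and the rescaled fourth moments are bounded. It follows that

$$\frac{1-\mathbb E\cos(y\sqrt u(\vartheta-\vartheta'))}{y^2}\to\frac{1-e^{-y^2}}{y^2}$$

uniformly for bounded $y\ne0$. This proves the second claim. Combining it with $\lambda(l)\le Cu/l^2$ proves the third. ∎

### C.2 Proof of Theorem 4

The hypothesis implies $u=o(L^2)$ and $u=o(J)$. The phases are independent, so the eigenvalues of $A$ are $\lambda(\mathbf l)=\prod_{j\le d}\lambda(l_j)$, and

$$\mathrm{lev}(x)=\frac1J\sum_{\mathbf l\ne0}\frac{\prod_j|\hat a_{l_j}(x_j)|^2}{1-\rho\lambda(\mathbf l)}.$$

Let $H(\mathbf l)=\max(1,u/|\mathbf l|^2)\prod_j(1+l_j^2/u)^{-1}$. Lemma 9 gives

$$1-\rho\lambda(\mathbf l)\ge C^{-1}\min(1,|\mathbf l|^2/u),\qquad\frac{\lambda(\mathbf l)}{1-\rho\lambda(\mathbf l)}\le CH(\mathbf l).$$

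Comparison with integrals gives, for $y\ge1$,

$$\sum_{\mathbf l\ne0}H(\mathbf l)\le C\Phi_d(u),\qquad\sum_{\|\mathbf l\|_\infty>y\sqrt u}H(\mathbf l)\le\frac{Cu^{d/2}}y.\tag{16}$$

Outside an event of probability $J^{-10}$, all $d$ concentration parameters satisfy $1+\kappa\le C(u+\log J)$. In that case, Lemma 9 and (16) give

$$\mathrm{lev}(x)\le C\Big(1+\frac{\log J}u\Big)^d\,\frac{\Phi_d(u)}J=o(\log^{-4}J).$$

The last step uses the hypothesis when $u\ge\log J$. Otherwise the bound is $\mathrm{polylog}(J)/J$. So Theorem 1 applies with $\eta\to0$.

Set $\rho_0=1$ if $M=J-1$, and note that in this case $1-\rho=o(1/u)$. Apply Lemma 9 on $\|\mathbf l\|_\infty\le y\sqrt u$, apply (16) elsewhere, and then let $y\to\infty$. This gives

$$J\Lambda=\sum_{\mathbf l\in\mathbb Z^d\setminus\{0\}}\frac{\rho_0}{e^{|\mathbf l|^2/u}-\rho_0}\,(1+o(1)),$$

because the sum has order at least $u^{d/2}$.

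If $\rho_0<1$ or $d\ge3$, Riemann summation shows that the sum is asymptotic to

$$u^{d/2}\int_{\mathbb R^d}\frac{\rho_0\,dz}{e^{|z|^2}-\rho_0}=(\pi u)^{d/2}\sum_{j\ge1}\frac{\rho_0^j}{j^{d/2}}.$$

If $\rho_0=1$ and $d\le2$, the sum equals $u\sum_{0<|\mathbf l|\le\sqrt u}|\mathbf l|^{-2}+O(u^{d/2})$. This is asymptotic to $\pi^2u/3$ for $d=1$ and to $\pi u\log u$ for $d=2$. In every case $J^{-5}=o(\Lambda)$, so Theorem 1(a) finishes the proof. ∎

### C.3 Proof of Corollary 5

At $u=u_*/\log^6J$, the hypothesis of Theorem 4 holds, and its proof gives $\eta\to0$. Corollary 3 then yields (i). Training data with smaller $u$ can be simulated by adding noise, so (i) holds for those values too.

For (ii), the vectors $\theta_\varphi$ sum to zero and have squared norm $d$. Hence $R^*=d$ when $k=0$.

If $d=1$, estimate the held-out parameter by minus the sum of the training statistics. The mean squared error is $2(J-1)/u\to0$.

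If $d\ge2$, round each training statistic to the nearest task, and output a task that was not obtained in this way. Adjacent points on each circle are at least $4/L$ apart. The probability of any rounding error is therefore at most $dJe^{-2u/L^2}\to0$. The loss is bounded by $4d$, so the risk also tends to zero. ∎
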